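# The Bellman Error Basis Bound from a Single Distance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear approximation of a value function can be improved by appending its Bellman error to the basis. Sun, Gomez, Ring and Schmidhuber (2011) state that this multiplies the squared error by at most $\gamma^2$, where $\gamma$ is the discount factor, and that three explicit conditions characterize equality. We obtain the bound and all three conditions from one identity between distances, with no matrix computation. The statement was made for every positive definite weighting, and in that generality it is false, as a two-state example shows. Our proof assumes only the norm inequality that the original proof uses without valid justification. This inequality holds for the on-policy value error and Bellman error. We also determine exactly the weightings for which the statement is true, and prove it for all of them.

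## 1. Introduction

The quality of linear value-function approximation in reinforcement learning is limited by the basis functions available. One way to enlarge the basis is to append the current Bellman error, which is then called a Bellman error basis function (BEBF). Two questions follow: how much improvement is guaranteed, and when is the guarantee tight?

The first question has a short, known answer when the error is weighted by the stationary distribution. The enlarged span contains the result of one step of value iteration, and that step contracts the error by $\gamma$. This argument is due to Parr et al. (2007), and rests on a lemma of Tsitsiklis and Van Roy (1997). Versions for inexact basis functions appear in Milani Fard et al. (2012, Lemma 3) and Geramifard et al. (2013, Theorem 3.4).

Sun et al. (2011) address both questions in their Proposition 1, which contrasts the BEBF with an ideal basis function, the value function of the Bellman error (V-BEBF). Theirs is the only earlier proof of the equality conditions that we know of. It computes the new least-squares error explicitly by inverting a block Gram matrix.

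In this paper, we avoid computing that error. We start from the value iteration step of Parr et al., but use it as a *translation that preserves the distance to the enlarged span*. This gives an exact expression, from which both the bound and its equality cases can be read off. The full statement then takes about as much work as the inequality alone did before.

Section 2 fixes the notation. Section 3 derives the identity and states the result. Section 4, on which the main proof does not depend, treats arbitrary weightings.

## 2. Background

Consider a Markov chain on $S$ states with transition matrix $P$, reward $r\in\mathbb{R}^S$ and discount factor $\gamma\in(0,1)$. With $L=I-\gamma P$, the value function is $v=L^{-1}r$.

Fix a symmetric positive definite matrix $K$. Norms, operator norms, distances and orthogonality all refer to the inner product $\langle x,y\rangle=x^\top Ky$. The columns of $\Phi$ are the current basis functions, of which there may be none, and $\Pi_K$ is the orthogonal projection onto their span. Let $\hat\theta$ minimize $J=\|v-\Phi\theta\|^2$, with minimum $\hat J$. The BEBF and the V-BEBF are, respectively,

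$$\hat\varepsilon=r-L\Phi\hat\theta,\qquad \hat\phi=L^{-1}\hat\varepsilon .$$

These definitions give

$$v=\Phi\hat\theta+\hat\phi,\qquad \hat\phi=\hat\varepsilon+\gamma P\hat\phi,\qquad \hat J=\|\hat\phi\|^2. \tag{1}$$

We assume $\hat J>0$ throughout. The first equation already contains the ideal basis property of Sun et al.: appending $\hat\phi$ represents $v$ exactly with the old weights unchanged. Only its nonzero multiples do so, because $v=\Phi\hat\theta+c\phi$ forces $c\phi=\hat\phi$.

If $\hat\varepsilon$ is appended instead, the new span, the new minimum and the error ratio are

$$\mathcal V=\operatorname{span}[\Phi:\hat\varepsilon],\qquad \hat J_+=\operatorname{dist}(v,\mathcal V)^2,\qquad \rho=\hat J_+/\hat J .$$

## 3. The bound from a distance identity

By Eq.1,

$$v=(\Phi\hat\theta+\hat\varepsilon)+\gamma P\hat\phi .$$

The term in parentheses lies in $\mathcal V$, so removing it does not change the distance to $\mathcal V$. Hence, for every $K$,

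$$\hat J_+=\gamma^2\operatorname{dist}(P\hat\phi,\mathcal V)^2. \tag{2}$$

Comparing this distance with the length of $P\hat\phi$ gives the following proposition. The few remaining lines of its proof are in the appendix.

**Proposition 1** *Suppose that $\|P\hat\phi\|\le\|\hat\phi\|$, which holds for all $\Phi$ and $r$ if $\|P\|\le1$. Then*

$$\rho\le\gamma^2,$$

*and $\rho=\gamma^2$ if and only if all of the following hold:*

1. $\Pi_KPv=\Pi_KP\Phi\hat\theta$;
2. $\hat\phi^\top K\hat\phi=\hat\phi^\top P^\top KP\hat\phi$;
3. $\hat\phi^\top KP\hat\phi=\gamma\,\hat\phi^\top K\hat\phi$.

The conclusion is exactly that of Sun et al. We have excluded $\gamma=0$ because the equality clause is false there: Eq.2 always gives $\rho=0=\gamma^2$, while condition 3 fails for $P=I$.

The hypothesis is automatic for the two standard on-policy objectives. Let $D=\operatorname{diag}(d)$, where $d$ is a positive stationary distribution of $P$, and write $\|x\|_D^2=x^\top Dx$. As in Tsitsiklis and Van Roy (1997), Jensen's inequality gives

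$$\|Px\|_D^2=\sum_i d_i\Big(\sum_jP_{ij}x_j\Big)^2\le\sum_{i,j}d_iP_{ij}x_j^2=\|x\|_D^2 .$$

This covers the mean square value error, $K=D$. For the mean square Bellman error, $K=L^\top DL$, the relation $LP=PL$ gives

$$\|Px\|=\|PLx\|_D\le\|Lx\|_D=\|x\|.$$

### 3.1. Comparison with earlier proofs

Sun et al. factor $K$, change variables, and invert the enlarged Gram matrix in block form. They then write $\rho$ through a quotient of quartic expressions, relax its denominator by a matrix inequality, and complete a square. Eq.2 replaces all of these steps. The only other fact we need is that the distance from a vector to a subspace is at most its length, with equality exactly when it is orthogonal to the subspace. Since no Gram matrix is inverted, dependent basis functions need no separate treatment.

The proof also explains the three conditions. Together they say that *$P\hat\phi$ is as long as $\hat\phi$ and is orthogonal to the enlarged span*.

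For the inequality alone, our argument is essentially that of Parr et al. (2007), and we claim no gain. The simplification concerns the complete statement, including the necessity and sufficiency of conditions 1–3.

## 4. Arbitrary weightings

### 4.1. A counterexample

Sun et al. state their result without the hypothesis $\|P\hat\phi\|\le\|\hat\phi\|$. The last step of their proof infers this inequality from the eigenvalues of $P$. A bound on eigenvalues does not bound the operator norm, however, and the unrestricted statement fails.

Let $\Phi$ be empty, let $k>0$, and take

$$P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad K=\begin{bmatrix}1&0\\0&k\end{bmatrix},\qquad r=\begin{bmatrix}1\\-\gamma\end{bmatrix}.$$

Then $v=\hat\phi=[1,0]^\top$, $\hat\varepsilon=r$ and $\hat J=1$, so

$$\rho=\min_t\big\{(1-t)^2+k\gamma^2t^2\big\}=\frac{k\gamma^2}{1+k\gamma^2}.$$

This exceeds $\gamma^2$ whenever $k>1/(1-\gamma^2)$. For example, $\gamma=\frac12$ and $k=4$ give $\rho=\frac12>\frac14$. At $k=1/(1-\gamma^2)$ we have $\rho=\gamma^2$ although conditions 2 and 3 both fail. Thus the bound and the equality clause each require a restriction.

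### 4.2. The exact range of validity

Call a triple $(P,K,\gamma)$ *valid* if the conclusion of Proposition 1, including the equality clause, holds for all $\Phi$ and $r$ with $\hat J>0$. Define

$$\kappa=\min_{t\in\mathbb R}\|I-tL\| .$$

The minimum exists because $L\ne0$. For every $t$, the vector $\Phi\hat\theta+t\hat\varepsilon\in\mathcal V$ approximates $v$ with error $(I-tL)\hat\phi$. Therefore

$$\rho\le\kappa^2. \tag{3}$$

**Proposition 2** *The maximum of $\rho$ over $\Phi$ and $r$ is $\kappa^2$. The triple $(P,K,\gamma)$ is valid if and only if $\|P\|\le1$ or $\kappa<\gamma$.*

Proposition 1 thus covers every valid triple for which the bound $\gamma^2$ is attained. In the other valid cases, Eq.3 gives a strictly better bound and conditions 1–3 never hold together. So Proposition 1 and Eq.3 prove the original statement for every triple for which it is true.

The second alternative can occur without the first. Take $K=I$ and $P=\left[\begin{smallmatrix}1&0\\ \delta&1-\delta\end{smallmatrix}\right]$ with $0<\delta<(1-\gamma)/\sqrt2$. Then $\|P\|\ge\sqrt{1+\delta^2}>1$, while $t=1/(1-\gamma)$ gives $\kappa\le\sqrt2\,\gamma\delta/(1-\gamma)<\gamma$.

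The sharpness of Eq.3 is an instance of a classical min-max theorem (Gustafson, 1968; Asplund and Pták, 1971). In numerical analysis it appears as the equality of worst-case and ideal GMRES at the first step (Greenbaum and Gurvits, 1994; Joubert, 1994; see Faber et al., 2013). The appendix includes a proof for completeness. The theorem is not needed to prove the original statement in any case, and serves to show that no valid case has been missed.

## 5. Conclusion

The error left after adding a BEBF is $\gamma$ times the distance from $P\hat\phi$ to the enlarged span. The $\gamma^2$ bound and its three equality conditions follow directly from this identity. The statement cannot be proved for arbitrary positive definite weightings, as originally printed. It holds for all bases and rewards precisely when $\|P\|\le1$ or $\kappa<\gamma$.

## Appendix

**Proof of Proposition 1.** By Eq.2, the fact that $0\in\mathcal V$, and the hypothesis,

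$$\hat J_+=\gamma^2\operatorname{dist}(P\hat\phi,\mathcal V)^2\;\le\;\gamma^2\|P\hat\phi\|^2\;\le\;\gamma^2\|\hat\phi\|^2=\gamma^2\hat J .$$

The second inequality is tight exactly under condition 2. The first is tight exactly when $P\hat\phi$ is orthogonal to the columns of $\Phi$ and to $\hat\varepsilon$. Orthogonality to $\Phi$ reads $\Pi_KP(v-\Phi\hat\theta)=0$, which is condition 1. Orthogonality to $\hat\varepsilon=\hat\phi-\gamma P\hat\phi$ reads $\langle\hat\phi,P\hat\phi\rangle=\gamma\|P\hat\phi\|^2$, which under condition 2 is condition 3. ■

**Proof of Proposition 2.** *Sufficiency.* If $\|P\|\le1$, apply Proposition 1. If $\kappa<\gamma$, then $\rho<\gamma^2$ always, by Eq.3. Conditions 1–3 then never hold together, since condition 2 supplies the hypothesis of Proposition 1, which would give $\rho=\gamma^2$. In both cases the triple is valid.

*Sharpness of Eq.3.* Let $t_*$ attain $\kappa$, and put $M=I-t_*L$ and $g(x)=\langle Mx,Lx\rangle$. The set

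$$E=\{x:\|Mx\|=\kappa\|x\|\}$$

is a subspace, being the zero set of the positive semidefinite form $\kappa^2\|x\|^2-\|Mx\|^2$. We look for a nonzero $x\in E$ with $g(x)=0$.

For every $s\neq0$ we have $\|M-sL\|\ge\kappa$, so some unit vector $x_s$ satisfies

$$\kappa^2\le\|Mx_s\|^2-2s\,g(x_s)+s^2\|Lx_s\|^2 .$$

Since $\|Mx_s\|\le\kappa$, it follows that $2s\,g(x_s)\le s^2\|L\|^2$, and that $\|Mx_s\|\to\kappa$ as $s\to0$. Taking convergent subsequences as $s\downarrow0$ and as $s\uparrow0$ gives unit vectors $x_+,x_-\in E$ with $g(x_+)\le0\le g(x_-)$. As $g$ is even, we may assume $\langle x_+,x_-\rangle\ge0$. The segment joining them then avoids the origin, and by continuity it contains the required $x$.

Now let $\Phi$ be empty and $r=Lx$, so that $v=\hat\phi=x$ and $\hat\varepsilon=Lx\ne0$. We have

$$x=t_*Lx+Mx,\qquad Mx\perp Lx. \tag{4}$$

Hence $\hat J_+=\|Mx\|^2=\kappa^2\hat J$, that is, $\rho=\kappa^2$.

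*Necessity.* Suppose that the triple is valid and $\kappa\ge\gamma$. The instance just constructed has $\kappa^2=\rho\le\gamma^2$, so $\kappa=\gamma$ and conditions 1–3 hold for it. Conditions 2 and 3 give

$$\langle Px,Lx\rangle=\langle Px,x\rangle-\gamma\|Px\|^2=0 .$$

Since $x=Lx+\gamma Px$, the orthogonal projection of $x$ onto the line through $Lx$ is $Lx$ itself. By Eq.4 it is also $t_*Lx$. Therefore $t_*=1$, $M=\gamma P$, and $\|P\|=\kappa/\gamma=1$. ■
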